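\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\setlist{noitemsep}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Dispersive and star ordering of all order statistics from
MTP$_2$ normal and lognormal samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a normal vector with arbitrary means and with variances at least one.
Suppose that it is MTP$_2$, that is, its inverse covariance matrix has no
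positive off-diagonal entry. We prove that each of its order statistics is
larger in the dispersive order than the corresponding order statistic of an
i.i.d.\ standard normal sample. For every rank and sample size, this determines
the least variance and the largest concentration function in the class, and it
gives the star order for lognormal lifetimes. The proof rests on a general
criterion in which the components are inspected one at a time. The criterion
also orders all order statistics of proportional odds samples whose survival
copula has the Archimedean generator $1/(1+t)$.
\end{abstract}

\section{Introduction}

Write $X_{1:n}\le\cdots\le X_{n:n}$ for the ordered values of random variables
(r.v.'s) $X_1,\ldots,X_n$. If these are component lifetimes, then $X_{k:n}$ is
the lifetime of a system that stops at the $k$th failure. Its distribution is
explicit when the components are independent and identically distributed
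(i.i.d.), and is seldom tractable when they are dependent and heterogeneous. We
ask when the i.i.d.\ calculation gives a lower bound for its variability.

Throughout, increasing and decreasing are meant in the weak sense. Let $U$ and
$V$ have quantile functions $F_U^{-1}$ and $F_V^{-1}$. Following
\cite{shaked}, $U$ is smaller than $V$ in the
\begin{enumerate}[label=(\roman*)]
\item dispersive order, $U\le_{disp}V$, if $F_V^{-1}(u)-F_U^{-1}(u)$ is
increasing in $u\in(0,1)$;
\item star order, $U\le_\star V$, if both r.v.'s are positive and
$\log U\le_{disp}\log V$.
\end{enumerate}
When the relevant moments exist, the first order implies the excess wealth
order and the ordering of variances, and the second implies the Lorenz order.

For independent exponential r.v.'s, \cite{kx09} showed that heterogeneity makes
the maximum more skewed. \cite{kx11} treated general ranks with two types of
components, and \cite{yu} obtained the star order for all ranks and arbitrary
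rates. Under dependence, attention has mostly been given to the two extremes,
whose distributions can be read from a copula. The starting point of the
present work is \cite{panja}, who compared the extremes of samples from the
proportional odds (PO) model with Archimedean copulas, varying both the
parameters and the copula.

For normal vectors, the inequality of \cite{slepian} describes the effect of
correlation on the magnitude of the maximum. Its variability is the subject of
the anti-concentration inequalities of \cite{nazarov} and \cite{cck}; see also
\cite{giessing}, and \cite{cmu} for sharp bounds over classes of copulas. For
centered vectors with unit variances, \cite{dez} proved
$\Var(X_{n:n})\ge c/\log n$, and \cite{kozbur} showed that the $k$th largest
coordinate falls in an interval of length $\varepsilon$ with probability at
most $2\varepsilon k(1+E\max_i|X_i|)$. These Gaussian bounds allow arbitrary
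correlations, but do not identify an extremal vector.

We identify it under a standard form of positive dependence. A function
$f\ge0$ on $\R^n$ is multivariate totally positive of order two (MTP$_2$) if
$f(x)f(x')\le f(x\vee x')f(x\wedge x')$ for all $x,x'$. A nonsingular normal
vector has an MTP$_2$ density exactly when the off-diagonal entries of its
inverse covariance matrix are nonpositive, and its covariances are then
nonnegative \citep{kr83}. Our main result, Theorem~\ref{main}, states that for
every such vector with variances at least one, whatever its means,
\[
Z_{k:n}\le_{disp}X_{k:n},\qquad k=1,\ldots,n,
\]
where $Z_1,\ldots,Z_n$ are i.i.d.\ standard normal.

The proof is an induction on the components by pivotal decomposition. This
device was used by \cite{ms} and \cite{bem} to bound the slope of a reliability
function from below, and \cite{bobkov} similarly derived Gaussian isoperimetry
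from a two-point inequality. Those arguments concern independent coordinates.
Here we need an upper bound on the slope, in terms of a profile that changes
with the rank. The two-point inequality that provides it allows the two
branches of the decomposition to have unrelated distributions, and this is what
makes dependence accessible.

Section 2 contains this inequality and the resulting criterion. Section 3
treats normal and lognormal samples, and Section 4 treats a dependent PO model.
Examples are given in Section 5, and Section 6 concludes.

\section{The dispersive ordering of order statistics of general dependent
samples}

Let $H$ be a distribution function on $\R$ with a positive, continuously
differentiable density $h$. Put $\bar H=1-H$. We call $H$ \emph{admissible} if
its hazard rate $r=h/\bar H$ and its reversed hazard rate $\tilde r=h/H$ are
both log-concave. The standard normal distribution $\Phi$, with density $\phi$,
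is admissible, because $1/r(x)=\int_0^\infty e^{-xs-s^2/2}ds$ is log-convex and
$\tilde r(x)=r(-x)$. So is the logistic distribution, for which $r=H$ and
$\tilde r=\bar H$.

Fix an admissible $H$, and set
\[
\psi=h'/h,\qquad A=(\log r)'=\psi+r,\qquad B=-(\log\tilde r)'=\tilde r-\psi.
\]
Then $A$ is decreasing and $B$ is increasing. Also $A\ge0$, since otherwise $r$
would decay exponentially at $+\infty$ and $\bar H$ would not tend to zero.
Likewise $B\ge0$. Thus $r$ is increasing and $\tilde r$ is decreasing. Since
$A+B=r+\tilde r>0$, we have $(\tilde r-r)'=-B\tilde r-Ar<0$, so
$2\psi=A-B+\tilde r-r$ is strictly decreasing.

For integers $a,b\ge0$, not both zero, define
\[
G_{a,b}(x)=P\{\mathrm{Bin}(a+b-1,H(x))\ge a\},\qquad g_{a,b}=G_{a,b}'.
\]
In particular $G_{0,b}\equiv1$ and $G_{a,0}\equiv0$. For $a,b\ge1$, $G_{a,b}$
is the distribution function of the $a$th order statistic of $a+b-1$ i.i.d.\
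observations from $H$, and
\begin{equation}\label{rec}
G_{a,b}=HG_{a-1,b}+\bar HG_{a,b-1},\qquad
G_{a-1,b}-G_{a,b-1}=\binom{a+b-2}{a-1}H^{a-1}\bar H^{b-1}.
\end{equation}
In this case
\begin{equation}\label{score}
\ell_{a,b}:=g_{a,b}'/g_{a,b}=(a-1)\tilde r-(b-1)r+\psi
\end{equation}
is strictly decreasing. Hence $g_{a,b}$ vanishes at $\pm\infty$, and the
profile $J_{a,b}=g_{a,b}\circ G_{a,b}^{-1}$ is concave on $(0,1)$.

The next lemma is the two-point inequality. By (\ref{rec}), it is an equality
when $x=s=t$.

\begin{lem}\label{two}
Let $H$ be admissible and $a,b\ge1$. Write $G_1=G_{a-1,b}$ and $G_0=G_{a,b-1}$,
with derivatives $g_1$ and $g_0$. For all $x,s,t\in\R$,
\begin{equation}\label{twopoint}
H(x)g_1(s)+\bar H(x)g_0(t)+h(x)\{G_1(s)-G_0(t)\}
\le J_{a,b}\big(H(x)G_1(s)+\bar H(x)G_0(t)\big).
\end{equation}
\end{lem}

\pf For $a=b=1$ both sides equal $h(x)$, so we exclude this case. Fix
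$x_0\in\R$, put $\lambda=\ell_{a,b}(x_0)$, and define
\[
T(x,s,t)=H(x)\big\{g_1(s)-(\lambda-\tilde r(x))G_1(s)\big\}
+\bar H(x)\big\{g_0(t)-(\lambda+r(x))G_0(t)\big\}.
\]
This is the left side of (\ref{twopoint}) minus $\lambda$ times the argument of
$J_{a,b}$. It suffices to prove
\begin{equation}\label{goal}
T(x,s,t)\le T(x_0,x_0,x_0)=g_{a,b}(x_0)-\lambda G_{a,b}(x_0),
\end{equation}
because we can then choose $x_0$ so that $G_{a,b}(x_0)$ equals that argument.

Both $T$ and $\partial_xT$ extend continuously to $s,t\in[-\infty,\infty]$.
Hence $\Theta(x)=\max_{s,t}T(x,s,t)$ is locally Lipschitz. At a point of
differentiability, $\Theta'(x)$ equals $\partial_xT(x,s,t)$ for any maximizing
pair $(s,t)$. We show that this derivative is nonpositive for $x>x_0$.

Fix $x\ge x_0$ and put
\[
\nu=\lambda-\psi(x),\qquad K_i=g_i-\nu G_i\quad(i=0,1),\qquad
D=(a-1)\tilde r-(b-1)r-\nu.
\]
From (\ref{rec}) and (\ref{score}),
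\begin{equation}\label{K}
K_1-K_0=(G_1-G_0)D,\qquad K_1'=g_1(D-B),\qquad K_0'=g_0(D+A),
\end{equation}
and
\begin{align}
\partial_xT&=h(x)\{K_1(s)-K_0(t)\},\label{Tx}\\
\partial_sT&=H(x)g_1(s)\,[D(s)-B(s)+B(x)],\label{Ts}\\
\partial_tT&=\bar H(x)g_0(t)\,[D(t)+A(t)-A(x)].\label{Tt}
\end{align}
The two square brackets are decreasing in $s$ and $t$, respectively. Their
values at $s=x_0$ and $t=x_0$ are $\tilde r(x)-\tilde r(x_0)\le0$ and
$r(x_0)-r(x)\le0$. For $x=x_0$ both values vanish, so
$\Theta(x_0)=T(x_0,x_0,x_0)$.

Now let $x>x_0$. If $a\ge2$, choose $s_*\in[-\infty,x_0]$ so that the bracket
in (\ref{Ts}) is nonnegative to its left and nonpositive to its right. If
$b\ge2$, choose $t_*\in[-\infty,x_0]$ in the same way from (\ref{Tt}). If
$a=1$, then $T$ does not depend on $s$ and we set $s_*=t_*$. If $b=1$, we set
$t_*=s_*$. In every case $(s_*,t_*)$ is a maximizing pair. Let
$m=\min(s_*,t_*)$. We have
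\begin{align*}
D(z)&\le B(z)-B(x)\le0&&\text{for }s_*<z\le x,\text{ if }a\ge2,\\
D(z)&\le A(x)-A(z)\le0&&\text{for }t_*<z\le x,\text{ if }b\ge2.
\end{align*}
Thus $D\le0$ on $(m,x]$. By (\ref{K}) and continuity, $K_1$ is decreasing on
$[m,x]$ and $K_1(m)\le K_0(m)$. If $b\ge2$ and $z<t_*$, then
$D(z)+A(z)\ge A(x)\ge0$, so $K_0$ is increasing on $[-\infty,t_*]$. If $b=1$,
then $K_0\equiv0$. Therefore
\[
K_1(s_*)\le K_1(m)\le K_0(m)\le K_0(t_*).
\]
By (\ref{Tx}), $\Theta$ is decreasing on $[x_0,\infty)$. This proves
(\ref{goal}) for $x\ge x_0$.

For $x<x_0$, replace $H$ by the admissible distribution function
$\bar H(-\,\cdot)$, interchange $a$ and $b$, and replace $(x_0,x,s,t)$ by
$(-x_0,-x,-t,-s)$. This changes $\lambda$ to $-\lambda$ and $T$ to $T+\lambda$,
so the case already proved applies.\eop

To use the lemma, fix a time $y$ and inspect the components in order, recording
only the indicators $\xi_i(y)=\ind\{X_i\le y\}$. For $1\le j\le n$ and
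$\eta\in\{0,1\}^{j-1}$, let
\[
p_\eta(y)=P\{X_j\le y\mid(\xi_1(y),\ldots,\xi_{j-1}(y))=\eta\}.
\]
Note that the conditioning event moves with $y$. The following theorem shows
that a bound on the growth of these functions controls every order statistic.

\begin{thm}\label{crit}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ with an admissible distribution $H$. Suppose
that each of the $2^n$ values of $(\xi_1(y),\ldots,\xi_n(y))$ has a probability
that is positive and continuously differentiable in $y\in\R$. Suppose also
that, for every $j$,
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item $p_\eta(y)$ is coordinatewise increasing in $\eta\in\{0,1\}^{j-1}$;
\item $p_\eta'(y)\le h(H^{-1}(p_\eta(y)))$ for all $\eta$ and $y$.
\end{enumerate}
Then, for $k=1,\ldots,n$, the distribution function $F_k$ of $X_{k:n}$
satisfies
\begin{equation}\label{slope}
F_k'(y)\le J_{k,n-k+1}(F_k(y)),\qquad y\in\R,
\end{equation}
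and $Y_{k:n}\le_{disp}X_{k:n}$.
\end{thm}

\pf Fix $k$. For a string $\eta$ of length $m$, put
\[
R_\eta(y)=P\{X_{k:n}\le y\mid(\xi_1(y),\ldots,\xi_m(y))=\eta\}.
\]
Suppose that $\eta$ contains $k-a$ ones and $n-k+1-b$ zeros, where $a,b\ge1$.
We prove $R_\eta'\le J_{a,b}(R_\eta)$ by induction on $a+b$. Conditioning on
the next indicator gives $R_\eta=p_\eta R_{\eta1}+(1-p_\eta)R_{\eta0}$, so
\begin{equation}\label{pivot}
R_\eta'=p_\eta R_{\eta1}'+(1-p_\eta)R_{\eta0}'
+p_\eta'\,(R_{\eta1}-R_{\eta0}).
\end{equation}

Fix $y$. If $a\ge2$, then $0<R_{\eta1}(y)<1$, and the induction hypothesis
gives an $s\in\R$ with
\[
R_{\eta1}(y)=G_{a-1,b}(s),\qquad R_{\eta1}'(y)\le g_{a-1,b}(s).
\]
If $a=1$, then $R_{\eta1}\equiv1$ and these relations hold for any $s$. In the
same way there is a $t$ with $R_{\eta0}(y)=G_{a,b-1}(t)$ and
$R_{\eta0}'(y)\le g_{a,b-1}(t)$. Writing $p_\eta(y)=H(x)$, we have
$p_\eta'(y)\le h(x)$ by (C2).

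Next, continue the strings $\eta1$ and $\eta0$ with the same independent
uniform r.v.'s, appending a one whenever the uniform r.v.\ is below the current
conditional probability. By (C1), the first string always dominates the second.
Hence $R_{\eta1}(y)\ge R_{\eta0}(y)$. The right side of (\ref{pivot}) is
therefore at most the left side of (\ref{twopoint}), and Lemma~\ref{two}
completes the induction, including its initial case $a=b=1$.

The empty string gives (\ref{slope}). Consequently
$\tau=G_{k,n-k+1}^{-1}\circ F_k$ satisfies $0\le\tau'\le1$. Since $\tau$ maps
each quantile of $X_{k:n}$ to the same quantile of $Y_{k:n}$, the dispersive
order follows.\eop

\begin{remark}\normalfont
Independent translates of $H$ satisfy (C1) and (C2) with equality. The
distribution $H(x)=1-\exp(-e^x)$ is admissible, since $r(x)=e^x$ and
$1/\tilde r(x)=\sum_{m\ge0}e^{mx}/(m+1)!$ is log-convex. With this choice, the
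independent case of Theorem~\ref{crit} is the star ordering theorem of
\cite{yu}.
\end{remark}

\section{The dispersive ordering and the star ordering for dependent normal and
lognormal samples}

We use the following facts from \cite{kr80}. An MTP$_2$ function remains
MTP$_2$ when it is multiplied by nonnegative functions of single coordinates,
and when some coordinates are integrated out. A probability with an MTP$_2$
density satisfies
\begin{equation}\label{four}
P(C)P(C')\le P(C\vee C')P(C\wedge C')
\end{equation}
for rectangles $C,C'$, where $C\vee C'=\{x\vee x':x\in C,\,x'\in C'\}$ and
$C\wedge C'$ is defined similarly. We also use the fact that the normal
probability of a translate of a convex set is log-concave in the translation
\citep{prekopa}, and Chebyshev's inequality that two increasing functions of
one r.v.\ have nonnegative covariance.

The first lemma follows from the one-dimensional case of the contraction
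theorem of \cite{caff}. We include the short argument.

\begin{lem}\label{cov}
Let $V$ have a smooth positive density $f$ with $(\log f)''\le-1$, and let
$p=P(V\le0)$. Then $\Cov(\ind\{V>0\},V)\le\phi(\Phi^{-1}(p))$.
\end{lem}

\pf The functions $I=\phi\circ\Phi^{-1}$ and $I_f=f\circ F_V^{-1}$ tend to zero
at $0$ and $1$. They satisfy $I''=-1/I$ and $I_f''\le-1/I_f$. At a positive
maximum of $I-I_f$ we would have $(I-I_f)''\ge1/I_f-1/I>0$, which is
impossible. Hence $I\le I_f$, and $\theta=F_V^{-1}\circ\Phi$ has
$0<\theta'\le1$. Write $V=\theta(Z)$ with $Z$ standard normal, and put
$x=\Phi^{-1}(p)$. As $z-\theta(z)$ is increasing,
\[
\Cov(\ind\{Z>x\},\theta(Z))\le\Cov(\ind\{Z>x\},Z)=\phi(x).
\]
This is the assertion.\eop

Conditioning on earlier components reduces the variance of the next one, which
works against (C2). The next lemma shows that the movement of the conditioning
event compensates for this.

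\begin{lem}\label{gauss}
A nonsingular MTP$_2$ normal vector with unit variances and arbitrary means
$\mu_1,\ldots,\mu_n$ satisfies the hypotheses of Theorem~\ref{crit} with
$H=\Phi$.
\end{lem}

\pf The probabilities of the indicator strings are positive and smooth because
the vector is nonsingular. Write $P(\eta)$ for the probability of an initial
string $\eta$. If $\eta\le\eta'$, then (\ref{four}) gives
$P(\eta1)P(\eta'0)\le P(\eta0)P(\eta'1)$, which is (C1).

For $j=1$, (C2) is an equality. Fix $j\ge2$ and $\eta\in\{0,1\}^{j-1}$. For
$i<j$ write
\[
X_i=\mu_i+\rho_i(X_j-\mu_j)+W_i,\qquad \rho_i=\Cov(X_i,X_j)<1.
\]
Here $W$ is a nonsingular normal vector independent of $X_j$. Define
\[
Q(c)=P\{W_i\le c_i\text{ when }\eta_i=1,\ W_i>c_i\text{ when }\eta_i=0\}.
\]
Given $X_j=y+z$, the string $\eta$ has probability $q(z,y)=Q(c)$, where
\[
c_i=(1-\rho_i)y-\rho_iz-\mu_i+\rho_i\mu_j.
\]
The function $q$ is smooth, positive and log-concave in $z$, and
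\begin{equation}\label{dy}
\partial_y\log q(z,y)=\sum_{i<j}(1-\rho_i)\,(\partial_i\log Q)(c).
\end{equation}

We claim that (\ref{dy}) is increasing in $z$ for fixed $y$. Take the density
of $(X_1,\ldots,X_j)$ at $X_i=x$ and $X_j=w$, and integrate its other
coordinates over the half-lines prescribed by $\eta$ and $y$. The resulting
positive function $f_i(x,w)$ is MTP$_2$. Thus $f_i(x,w)/f_i(y,w)$ is decreasing
in $w$ for $x<y$, and increasing in $w$ for $x>y$. With $w=y+z$,
\[
(\partial_i\log Q)(c)=
\begin{cases}
\phantom{-}f_i(y,w)\big/\int_{-\infty}^yf_i(x,w)\,dx,&\eta_i=1,\\[4pt]
-f_i(y,w)\big/\int_y^\infty f_i(x,w)\,dx,&\eta_i=0.
\end{cases}
\]
Both expressions are increasing in $w$. Since $1-\rho_i>0$, the claim follows.

Now
\[
p_\eta(y)=\frac{\int_{-\infty}^0\phi(y+z-\mu_j)q(z,y)\,dz}
{\int_{-\infty}^\infty\phi(y+z-\mu_j)q(z,y)\,dz}.
\]
We may differentiate under the integrals, as $Q$ and its first derivatives are
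bounded. Let $V$ have density proportional to $\phi(y+z-\mu_j)q(z,y)$. Then
\[
p_\eta'(y)=\Cov\big(\ind\{V\le0\},\,-V+\partial_y\log q(V,y)\big)
\le\Cov(\ind\{V>0\},V),
\]
by the claim and Chebyshev's inequality. Since $q$ is log-concave in $z$,
Lemma~\ref{cov} applies to $V$ and gives (C2).\eop

We can now compare a dependent heterogeneous normal sample with an i.i.d.\ one.
The locations are allowed to be random.

\begin{thm}\label{main}
Let $X=M+N$, where $N$ is a centered nonsingular MTP$_2$ normal vector with
variances $\sigma_i^2\ge1$, and $M$ is any random vector independent of $N$.
Let $Z_1,\ldots,Z_n$ be i.i.d.\ standard normal. Then
\[
Z_{k:n}\le_{disp}X_{k:n},\qquad k=1,\ldots,n.
\]
\end{thm}

\pf The vector $(N_i/\sigma_i)$ is MTP$_2$ with unit variances. Put
$J=J_{k,n-k+1}$ and
\[
\Psi(x)=P\{N_i/\sigma_i\le x_i\text{ for at least $k$ indices }i\},
\qquad x\in\R^n.
\]
Apply Lemma~\ref{gauss} and (\ref{slope}) to $(N_i/\sigma_i-x_i)$ at $y=0$.
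This gives
\[
\sum_{i=1}^n\partial_i\Psi(x)\le J(\Psi(x)),\qquad x\in\R^n.
\]
Given $M$, the distribution function of $X_{k:n}$ is $F_k(y\mid M)=\Psi(x)$
with $x_i=(y-M_i)/\sigma_i$. Since $\partial_i\Psi\ge0$ and $\sigma_i\ge1$, we
have $F_k'(y\mid M)\le J(F_k(y\mid M))$. The function $J$ is bounded and
concave, so Jensen's inequality yields
\[
F_k'(y)=E F_k'(y\mid M)\le E J(F_k(y\mid M))\le J(F_k(y)).
\]
This is (\ref{slope}), which implies the dispersive order.\eop

The first corollary gives the exact extremal values of the variance and of the
concentration function.

\begin{coro}\label{var}
Let $X$ be a nonsingular MTP$_2$ normal vector with arbitrary means and
variances at least one. For every $k$ and every $\varepsilon>0$,
\begin{align*}
\Var(X_{k:n})&\ge\Var(Z_{k:n}),\\
\sup_yP(y<X_{k:n}\le y+\varepsilon)&\le\sup_yP(y<Z_{k:n}\le y+\varepsilon).
\end{align*}
The variances are equal for some $k$ only if the $X_i$ are i.i.d.\ with unit
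variance.
\end{coro}

\pf The map $\tau$ from the proof of Theorem~\ref{crit} is increasing and
$1$-Lipschitz, and $\tau(X_{k:n})$ is distributed as $Z_{k:n}$. This gives the
second inequality. The first follows from $2\Var(U)=E(U-U')^2$, where $U'$ is
an independent copy of $U$.

Suppose the variances are equal. The same identity shows that $\tau$ is a
translation, so after a common shift $X_{k:n}$ has the law of $Z_{k:n}$. The
case $n=1$ is clear. Otherwise, replacing $X$ by $-X$ if necessary, assume
$k\ge2$. Denote the means by $\mu_i$ and the variances by $\sigma_i^2$. For any
set $S$ of $k$ indices, Slepian's inequality gives
\[
\prod_{i\in S}\Phi\Big(\frac{y-\mu_i}{\sigma_i}\Big)
\le P(X_{k:n}\le y)\le\binom nk\Phi(y)^k.
\]
Let $y\to-\infty$ and use $\log\Phi(y)=-y^2/2+O(\log|y|)$. The quadratic terms
force every $\sigma_i=1$. The linear terms then show that the $k$ smallest
means have a nonnegative average. The same argument in the upper tail shows
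that the $n-k+1$ largest means have a nonpositive average. The $k$th smallest
mean is at least the first average and at most the second, so all means vanish.
Finally, if some pair $X_i,X_j$ had correlation $\rho>0$, Slepian's inequality
would give
\[
P(X_i\le y,X_j\le y)\,\Phi(y)^{k-2}\le\binom nk\Phi(y)^k.
\]
This contradicts $\log P(X_i\le y,X_j\le y)\sim-y^2/(1+\rho)$ as
$y\to-\infty$.\eop

The second corollary concerns lifetimes. Its last part places no shape
condition on the marginal distribution.

\begin{coro}
Let lifetimes $T_1,\ldots,T_n$ have the copula of a nonsingular MTP$_2$ normal
vector, let $Y_1,\ldots,Y_n$ be i.i.d., and let $1\le k\le n$.
\begin{enumerate}[label=(\roman*)]
\item If all these r.v.'s are lognormal and $\Var(\log T_i)\ge\Var(\log Y_1)$
for each $i$, then $Y_{k:n}\le_\star T_{k:n}$, whatever the scale parameters.
\item If all these r.v.'s have the same continuous distribution function $F$,
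then $P(T_{k:n}\le t)-P(Y_{k:n}\le t)$ changes sign at most once, and only from
positive to negative.
\end{enumerate}
\end{coro}

\pf For (i), apply Theorem~\ref{main} to the logarithms divided by the standard
deviation of $\log Y_1$. For (ii), apply it to $X_i=\Phi^{-1}(F(T_i))$. When
$0<F(t)<1$, the difference in (ii) has the sign of $\tau(x)-x$ at
$x=\Phi^{-1}(F(t))$, and $\tau(x)-x$ is decreasing.\eop

One may ask whether the assumption on the signs, or joint normality, can simply
be dropped. Two observations suffice to show that neither can.

\begin{counterexample}\normalfont
For a standard bivariate normal vector with correlation $\rho$, we have
$\Var(X_{2:2})=1-(1-\rho)/\pi$. This is less than $\Var(Z_{2:2})$ whenever
$\rho<0$. Next, take the MTP$_2$ density
$2\phi(x_1)\phi(x_2)\ind\{x_1x_2>0\}$, which has standard normal margins. Its
maximum has density $4\phi(y)\Phi(y)$ for $y<0$. This tends to $2\phi(0)$ as
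$y\uparrow0$, which exceeds the supremum of the density $2\phi\Phi$ of
$Z_{2:2}$. So the dispersive order fails again.
\end{counterexample}

One may also ask whether dependence and heterogeneity each increase dispersion
separately. They do not, even among MTP$_2$ normal vectors with unit variances.

\begin{counterexample}\normalfont
Let $X_1,X_2$ have correlation $\rho$ close to one, and let $X_3$ be
independent of them. With equal means, $\Var(X_{2:3})\to1$ as $\rho\to1$,
because the median lies between $X_1$ and $X_2$. If the mean of $X_1$ is sent
to $-\infty$, this variance tends to $\Var(\min(X_2,X_3))=1-1/\pi$. Thus
heterogeneity can reduce the variance when the copula is held fixed.

Next, take $m$ independent standard normal r.v.'s together with two blocks
$(W+U_i)/\sqrt2$ and $(W'+U_i')/\sqrt2$, $i\le m^2$, where all ingredients are
independent and standard normal. As $m\to\infty$, the overall maximum minus
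$\sqrt{2\log m}$ converges in $L^2$ to $\max(W,W',0)/\sqrt2$, whose variance is
\[
\frac12\bigg\{\frac34+\frac1{2\pi}
-\Big(\frac1{\sqrt{2\pi}}+\frac1{2\sqrt\pi}\Big)^2\bigg\}\approx0.223.
\]
Replacing $W'$ by $W$ raises the correlations between the blocks from $0$ to
$1/2$, and lowers the limiting variance to $1/4-1/(4\pi)\approx0.170$.
\end{counterexample}

\section{The dispersive ordering and the star ordering for a dependent PO
model}

Let the baseline distribution function $F$ be continuous and strictly
increasing on $[0,\infty)$, with $F(0)=0$, and write $L=\log(F/\bar F)$. A
lifetime follows the PO model with parameter $\alpha>0$ if its survival
function is $(1+e^{L(x)}/\alpha)^{-1}$. In the notation of \cite{panja},
$X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$ means that the $X_i$ have
parameters $\alpha_i$ and an Archimedean survival copula with generator
$\varphi$. For $\varphi(t)=1/(1+t)$ this reads
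\begin{equation}\label{po}
P(X_1>x_1,\ldots,X_n>x_n)=\Big(1+\sum_{i=1}^ne^{L(x_i)}/\alpha_i\Big)^{-1}.
\end{equation}
The following theorem compares every order statistic of this model with that of
an i.i.d.\ sample. We write $e_k$ for the $k$th elementary symmetric
polynomial.

\begin{thm}\label{pothm}
Let $X$ satisfy (\ref{po}), let $Y_1,\ldots,Y_n$ be i.i.d.\ PO lifetimes with
baseline $F$ and parameter $\alpha$, and let $1\le k\le n$.
\begin{enumerate}[label=(\roman*)]
\item $L(Y_{k:n})\le_{disp}L(X_{k:n})$ for all values of the parameters. In
particular, $Y_{k:n}\le_\star X_{k:n}$ if $F$ is log-logistic.
\item Suppose that $L$ is concave, as it is when $F$ has a decreasing failure
rate (DFR). Then $Y_{k:n}\le_{disp}X_{k:n}$ if and only if
\begin{equation}\label{cond}
k!\,e_k(\alpha_1^{-1},\ldots,\alpha_n^{-1})\le\binom nk\alpha^{-k}.
\end{equation}
\end{enumerate}
\end{thm}

\pf Let $E_0,\ldots,E_n$ be independent standard exponential r.v.'s. By
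(\ref{po}) we may write $L(X_i)=\log(\alpha_iE_i)-\log E_0$. First consider
$U_i=\log E_i-\log E_0$, and put $w=e^y$. For $U$, an initial string with $c$
ones and $d$ zeros has probability
\[
E\big[(1-e^{-wE_0})^ce^{-dwE_0}\big]=\frac{c!\,w^c}{\prod_{m=d}^{c+d}(1+mw)},
\]
by the beta integral. Therefore
\[
\frac{p_\eta(y)}{1-p_\eta(y)}=\frac{(c+1)e^y}{1+de^y}.
\]
This increases when a zero of $\eta$ is changed to a one, and its logarithmic
derivative in $y$ is at most one. These are (C1) and (C2) for the logistic
distribution. As the $L(Y_i)-\log\alpha$ are i.i.d.\ logistic,
Theorem~\ref{crit} gives $L(Y_{k:n})\le_{disp}U_{k:n}$.

By the theorem of \cite{yu}, the $k$th order statistic of the
$\log(\alpha_iE_i)$ is more dispersed than that of the $\log E_i$. Adding an
independent r.v.\ with a log-concave density preserves the dispersive order
\citep{lt}, and $-\log E_0$ has such a density. Hence
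$U_{k:n}\le_{disp}L(X_{k:n})$. This proves (i), since for a log-logistic
baseline $L(x)$ is affine in $\log x$.

For (ii), note first that $L'$ is the baseline hazard rate divided by $F$, so
DFR implies that $L$ is concave. Let $\Delta(u)$ be the $u$-quantile of
$L(X_{k:n})$ minus that of $L(Y_{k:n})$. It is increasing by (i). Conditioning
on $E_0$ and using $E(E_0^k)=k!$, we find that, as $y\to-\infty$,
\[
P\{L(X_{k:n})\le y\}\sim k!\,e_k(\alpha_1^{-1},\ldots,\alpha_n^{-1})e^{ky},
\qquad P\{L(Y_{k:n})\le y\}\sim\binom nk\alpha^{-k}e^{ky}.
\]
Thus (\ref{cond}) is equivalent to $\Delta(0+)\ge0$, and hence to
$\Delta\ge0$.

If $\Delta\ge0$, each interquantile interval of $L(X_{k:n})$ is at least as
long as the corresponding interval of $L(Y_{k:n})$ and starts no earlier. Its
image under the increasing convex function $L^{-1}$ is therefore at least as
long, which gives $Y_{k:n}\le_{disp}X_{k:n}$. Conversely, the quantile
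functions of $X_{k:n}$ and $Y_{k:n}$ both tend to zero at zero, so this order
forces $\Delta\ge0$.\eop

\section{Examples}

The first example applies Corollary~\ref{var} to the sample median.

\begin{example}\normalfont
Nonsingular MTP$_2$ normal vectors include stationary first-order
autoregressions with a nonnegative coefficient, one-factor models with
nonnegative loadings and positive specific variances, and Gaussian free fields
on finite connected graphs with a Dirichlet boundary. Take any of these with
$n=2m+1$ coordinates, arbitrary means and variances at least $\sigma^2$. The
density of the median is everywhere at most
\[
\frac{n}{\sigma\sqrt{2\pi}}\binom{2m}{m}4^{-m}\sim\frac{\sqrt n}{\pi\sigma}.
\]
Its variance is at least $\sigma^2\Var(Z_{m+1:n})$, which equals
$\sigma^2(1-\sqrt3/\pi)$ for $n=3$ and is asymptotic to $\pi\sigma^2/(2n)$.
The i.i.d.\ sample attains both bounds for every odd $n$.
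\end{example}

The second example applies Theorem~\ref{pothm} to a 2-out-of-3 system.

\begin{example}\normalfont
Take the DFR baseline $\bar F(x)=e^{-\sqrt x}$ and
$\boldsymbol\alpha=(1,2,3)$. Since $e_2(1,1/2,1/3)=1$, condition (\ref{cond})
becomes $2\le3\alpha^{-2}$. Hence $Y_{2:3}\le_{disp}X_{2:3}$ exactly when
$\alpha\le\sqrt{3/2}$.
\end{example}

\section{Conclusion}

Among MTP$_2$ normal vectors with variances at least one, the i.i.d.\ standard
sample has the least dispersed order statistic of every rank. The underlying
criterion involves only one conditional failure probability at a time, and it
also applies to the dependent PO model (\ref{po}). We have not determined
whether MTP$_2$ can be weakened to nonnegative correlations in
Theorem~\ref{main} for all ranks, or which other Archimedean generators admit a
result like Theorem~\ref{pothm}.

\end{document}
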